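# Gram Matrices and Margin Bounds for Non-I.I.D. Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for kernel classifiers trained on $m$ points of a $\beta$-mixing sequence count each block of $a$ consecutive points as one observation. This paper asks whether that loss is needed when the points of a block are close to orthogonal, in the sense that the diagonal blocks of the Gram matrix have spectral norm $\Lambda\ll a$. The answer depends on the loss function, unlike in the i.i.d. case. For the hinge loss, the soft-margin support vector machine has effective sample size $m/\Lambda$. For the margin error, we improve the known effective sample size $m/a$ by a factor $\log(a/\Lambda)$, and prove that no algorithm can improve it by more than $(a/\Lambda)^{o(1)}$. The same limit applies to uniform convergence, even for the hinge loss. The lower bounds come from finitely dependent processes built out of locally decodable codes.

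## 1 Introduction

For independent and identically distributed (i.i.d.) samples, one rate governs kernel classification with margin $\rho$. Uniform convergence, learning under the hinge loss, and competing with the best margin error all proceed at the rate $1/(\rho\sqrt m)$ [10]. Time series are seldom independent, and it is natural to ask what should then replace $m$.

Mohri and Rostamizadeh [13] gave the first kernel margin bound for stationary $\beta$-mixing sequences, using the independent blocks of Yu [17]. With blocks of length $a$, their argument yields a complexity term of order $\sqrt{a/(\rho^2m)}$. Later analyses of stable algorithms [14], online algorithms [2] and voting classifiers [8] also pay for the mixing time. The cost has been removed from the leading term for the square loss, under moment conditions and after a burn-in period [19], and for some classes with large bracketing entropy [6].

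For kernel classifiers the factor $\sqrt a$ is necessary in general, since a process may repeat each point $a$ times. But repetition is visible in the Gram matrix, of which the bound of [13] uses only the trace. If a block consists of $a$ copies of a unit vector, its Gram matrix has spectral norm $\Lambda=a$. If it consists of orthonormal vectors, then $\Lambda=1$. Does one have to pay for dependence that these diagonal blocks do not show? We have not found this question in the literature.

This paper answers it. Put $A=a/\Lambda$. We show that the optimal excess of the error over the best margin error lies between
$$
e^{-O(\sqrt{\log A\,\log\log A})}\sqrt{\frac a{\rho^2m}}
\qquad\text{and}\qquad
\frac{12}{\sqrt{\log(eA)}}\sqrt{\frac a{\rho^2m}} .
$$
Orthogonality therefore always helps, but never by a power of $A$. In contrast, the support vector machine (SVM) has excess hinge loss $O(\sqrt{\Lambda/(\rho^2m)})$, with no dependence on $a$. A difference remains for separable data: a hypothesis that separates the sample with margin $\rho$ can have an error $A^{\Omega(1/\log\log A)}$ times the expected error of the SVM.

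Our proofs draw on several earlier ideas. The uniform bound uses PAC-Bayesian Gaussian smoothing [11], in a form close to Aden-Ali's argument for random tensors [1]. Briët, Dvir and Gopi [5] related locally decodable codes [9] to slow uniform convergence for smooth functions on the Boolean cube. Their passage from codes to functions loses a factor exponential in the number of queries. We need halfspaces and a polynomial loss, and obtain both from the classical expression of parity as an alternating sum of thresholds.

The SVM bound combines stability [4, 18] with the removal of neighboring blocks [14]. The spectral norm of the Gram matrix plays a related role in mini-batch optimization [16]. Learning without uniform convergence is known for general convex losses [7, 15] and for vector-valued predictors [12]. Here it arises for the ordinary SVM, through temporal dependence alone.

Section 2 defines the setting. Section 3 develops the components of the proofs, and Section 4 proves the main results.

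## 2 Preliminaries

### 2.1 Mixing Processes and Losses

We identify each input with its feature vector. Thus $x_t$ lies in the unit ball of a separable infinite-dimensional Hilbert space, and $K(x,x')=\langle x,x'\rangle$. The labels are $y_t\in\{-1,+1\}$, the sequence $(x_t,y_t)_{t\in\mathbb Z}$ is stationary, and $z_t=y_tx_t$.

**Definition 1** (Mixing coefficient). *$\beta(a)$ is the total variation distance between the joint law of $(x_t,y_t)_{t\le0}$ and $(x_t,y_t)_{t\ge a}$ and the product of their laws.*

The sample $S$ consists of the times $1,\dots,m$, where $m=2\mu a$. It is divided into consecutive blocks $I_1,\dots,I_{2\mu}$ of length $a$. Let $H$ be the unit ball and $H_S$ its intersection with the span of the sample; $H_S$ is the hypothesis set of [13]. The error, margin error and hinge loss of $w$ are
$$
R(w)=\Pr[\langle w,z\rangle\le0],\qquad
R^\rho(w)=\Pr[\langle w,z\rangle<\rho],\qquad
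L^\rho(w)=\mathbf E\,(1-\langle w,z\rangle/\rho)_+ ,
$$
where $z$ has the law of $z_1$ and is independent of $S$. A hat denotes the corresponding average over $S$. For an arbitrary real-valued function $h$, we write $R(h)=\Pr[yh(x)\le0]$.

### 2.2 Diagonal Blocks of the Gram Matrix

For a set of times $I$, let $\mathbf K_I=(K(x_s,x_t))_{s,t\in I}$. Its spectral norm satisfies
$$
\|\mathbf K_I\|=\sup_{\|v\|=1}\sum_{t\in I}\langle v,z_t\rangle^2
=\sup_{\|\alpha\|_2=1}\Big\|\sum_{t\in I}\alpha_tz_t\Big\|^2 . \tag{1}
$$
In particular, it is monotone and subadditive in $I$.

**Definition 2** (Minimax excess error). *For $1\le\Lambda\le a$, let $\mathcal P(a,\Lambda)$ be the set of stationary processes with $\beta(a)=0$ and $\|\mathbf K_{I_1}\|\le\Lambda$ almost surely. Define*
$$
\mathcal E(m,a,\Lambda,\rho)=\inf_{S\mapsto h_S}\ \sup_{\mathcal P(a,\Lambda)}\Big(\mathbf E\,R(h_S)-\inf_{w\in H}R^\rho(w)\Big).
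$$
*The infimum is over all learning algorithms, which may be randomized and may return nonlinear functions.*

Throughout, $A=a/\Lambda$. Our lower bounds assume that
$$
\Lambda\text{ is an integer}\qquad\text{and}\qquad \rho^2A\le 1/32. \tag{2}
$$
Up to its constant, the second condition excludes only a trivial range. By (1), at most $\Lambda/\rho^2$ points of a block have margin at least $\rho$. So if $\rho^2A\ge2$, every $w\in H$ has $R^\rho(w)\ge1/2$, which random guessing matches.

## 3 Proof Components

### 3.1 Independent Blocks

We use two known results.

**Lemma 1.** *(a) ([17, Corollary 2.7].) Consider $n$ intervals of time, each beginning at least $a$ steps after the previous one ends. Replacing the corresponding pieces of the process by independent copies changes the expectation of a $[0,M]$-valued function of them by at most $(n-1)M\beta(a)$.*

*(b) ([13, Proposition 2].) Let $\mathcal F$ be a class of $[0,M]$-valued functions. Let $\Phi(S)$ be the supremum over $f\in\mathcal F$ of the expectation of $f$ minus its average over $S$. Let $\widetilde S$ consist of $\mu$ independent copies of the first block. If $\delta'=\delta-2(\mu-1)\beta(a)>0$, then with probability at least $1-\delta$,*
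$$
\Phi(S)\le\mathbf E\,\Phi(\widetilde S)+M\sqrt{\log(2/\delta')/(2\mu)} .
$$

### 3.2 Rademacher Complexity of Blocks

In [13], the Rademacher complexity of the blocks is bounded by keeping one point of each. The next lemma uses all of them. We write $\sigma_i$ for independent uniform signs.

**Lemma 2.** *Let $z_{it}$, $i\le\mu$, $t\le a$, be fixed vectors of norm at most one. Let $\mathbf K_i$ be the Gram matrix of $(z_{it})_{t\le a}$, and let $\bar\Lambda=\frac1\mu\sum_i\|\mathbf K_i\|$. For all $B,s>0$ and $\theta\in\mathbb R$,*
$$
\mathbf E_\sigma\sup_{\|w\|\le B}\frac1{\mu a}\sum_{i=1}^\mu\sigma_i\sum_{t=1}^a\sin(\langle w,z_{it}\rangle+\theta)
\le\frac B{\sqrt\mu}\sqrt{\frac1{s^2}+e^{s^2}\frac{\bar\Lambda}a}.
$$

*Proof.* We may work in the span of the vectors. Let $\gamma_w$ denote expectation under the Gaussian law $N(w,s^2\mathrm{Id})$, and define
$$
f_i(v)=\frac1a\sum_te^{s^2\|z_{it}\|^2/2}\sin(\langle v,z_{it}\rangle+\theta).
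$$
Then $\gamma_wf_i=\frac1a\sum_t\sin(\langle w,z_{it}\rangle+\theta)\in[-1,1]$. By (1), $\|\nabla f_i\|^2\le e^{s^2}\|\mathbf K_i\|/a$. The Gaussian Poincaré inequality therefore gives, for every $w$,
$$
\sum_i\gamma_w(f_i^2)\le W:=\mu\big(1+s^2e^{s^2}\bar\Lambda/a\big).
$$
The relative entropy of $\gamma_w$ with respect to $\gamma_0$ is $\|w\|^2/(2s^2)$. By the Donsker–Varadhan inequality, for $\kappa>0$ and $\|w\|\le B$,
$$
\kappa\sum_i\sigma_i\gamma_wf_i\le\frac{\kappa^2W}2+\frac{B^2}{2s^2}
+\log\gamma_0\exp\sum_i\Big(\kappa\sigma_if_i-\frac{\kappa^2f_i^2}2\Big).
$$
The last term does not depend on $w$. Its expectation over $\sigma$ is at most zero, by Jensen's inequality and $\cosh u\le e^{u^2/2}$. Taking $\kappa=B/(s\sqrt W)$ gives $\mathbf E_\sigma\sup_w\sum_i\sigma_i\gamma_wf_i\le B\sqrt W/s$. Dividing by $\mu$ completes the proof. $\square$

### 3.3 Parity Codes

For a binary word $c$ and a set of coordinates $Q$, let $c(Q)$ be the number of ones of $c$ in $Q$. We write $[n]=\{1,\dots,n\}$.

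**Definition 3** (Parity code). *A $(q,\ell,k)$ parity code has as its coordinates an array with $q$ rows and $\ell$ columns. For each $b\in[k]$, the array is partitioned into sets $Q_{b,1},\dots,Q_{b,\ell}$, each containing one coordinate from every row. For each message $\theta\in\{0,1\}^k$, there is a binary word $c^\theta$ with*
$$
c^\theta(Q_{b,i})\equiv\theta_b\pmod 2\qquad\text{for all }b,i. \tag{3}
$$

Distinct messages have distinct words, so $k\le q\ell$. The following is the standard local decoding of Reed–Muller codes.

**Lemma 3.** *If $q+1\ge4$ is a power of two and $v\ge1$, there is a $(q,\ell,k)$ parity code with $\ell=(q+1)^v$ and $k=\binom{v+q-1}{v}$.*

*Proof.* Let $\mathbb F$ be the field with $q+1$ elements. Index the rows by $\mathbb F\setminus\{0\}$ and the columns by $\mathbb F^v$. The polynomials of total degree at most $q-1$ form a $k$-dimensional space of functions on $\mathbb F^v$. Hence there are points $p_1,\dots,p_k$ at which their values can be prescribed freely. Choose such a polynomial $g_\theta$ with $g_\theta(p_b)=\theta_b$ for all $b$.

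For each $b$, the sets $Q_{b,i}=\{(t,p_b+ti):t\ne0\}$, $i\in\mathbb F^v$, partition the array. Since $\sum_{t\in\mathbb F}t^e=0$ for $0\le e\le q-1$, and the characteristic is two,
$$
\sum_{t\neq0}g_\theta(p_b+ti)=\theta_b .
$$
Set $c^\theta_{(t,p)}=T(g_\theta(p))$, where $T\colon\mathbb F\to\mathbb F_2$ is additive and $T(1)=1$. $\square$

Both lower bounds use several copies of a code. Given (2) and a code with $32q^3\ell\le A$, put $N=\lfloor1/(256q^3\ell\rho^2)\rfloor$. Then $N\ge1$ and
$$
1/512\le Nq^3\ell\rho^2\le1/256. \tag{4}
$$
Place $N$ copies of the code on disjoint coordinates of $\mathbb R^{Nq\ell}$. There are now $Nk$ indices $b$, which we call *types*. Each type has $\ell$ disjoint sets $Q_{b,i}$, lying in its own copy. Each $\theta\in\{0,1\}^{Nk}$ has a concatenated word $c^\theta$ satisfying (3).

### 3.4 From Segments to Stationary Processes

Assume (2), and fix a unit vector $e_0\in\mathbb R^D$. A *segment* is a random sequence of $n\le a/2$ labeled points in the unit ball of $\mathbb R^D$ whose Gram matrix has norm at most $\Lambda/4$. A *filler* is a point with label $+1$, uniform on the ball of radius $\rho/3$ around $e_0/(3\sqrt A)$ in $\mathbb R^D$. Fillers have norm at most $1/(2\sqrt A)$, and
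$$
\text{every }w\in H\text{ with }\langle w,e_0\rangle=4\rho\sqrt A\text{ has margin at least }\rho\text{ on all fillers.} \tag{5}
$$

**Lemma 4.** *For $0<\pi\le1/(3a)$, there is a stationary random set of start times, containing each time with probability $\pi$, with the following property. Independent copies of any segment placed at the start times do not overlap, and placing independent fillers at the remaining times gives a process in $\mathcal P(a,\Lambda)$. The expected number of segments meeting the sample is at most $2\pi m$.*

*Proof.* Let $r=\lfloor a/2\rfloor$. The maximum of $p(1-p)^r$ over $[0,1]$ is at least $1/(e(r+1))\ge1/(3a)$, so we can choose $p$ with $p(1-p)^r=\pi$. At each time, independently draw a coin with probability $p$ of heads, a segment and a filler. Call $t$ a start if its coin shows heads and the preceding $r$ coins show tails.

Starts are more than $a/2$ apart, so segments do not overlap. The point at time $t$ is a fixed function of the draws at the last $n+r\le a$ times. Hence the process is stationary and $\beta(a)=0$. A block meets at most three segments, so its Gram matrix has norm at most $3\Lambda/4+a/(4A)=\Lambda$. Finally, the expected number of segments meeting the sample is $\pi(m+n-1)\le2\pi m$. $\square$

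## 4 Non-i.i.d. Margin Bounds

### 4.1 Uniform Bound

**Theorem 1** (Margin bound). *Suppose that $\mathbf E\|\mathbf K_{I_1}\|\le\Lambda\le a$. Let $\rho>0$ and $\delta'=\delta-2(\mu-1)\beta(a)>0$. With probability at least $1-\delta$, every $w\in H$ satisfies*
$$
R(w)\le\widehat R^\rho_S(w)+\frac8{\rho\sqrt{\mu\log(eA)}}+\sqrt{\frac{\log(2/\delta')}{2\mu}} .
$$
*The same statement holds with $\widehat L^\rho_S$ in place of $\widehat R^\rho_S$ if the last term is multiplied by $8/7$.*

*Proof.* Let $\varphi(u)=\int_u^\infty2(1-|2t-1|)_+\,dt$. Then $1_{u\le0}\le\varphi(u)\le1_{u<1}$. The triangular function has a nonnegative Fourier transform, so $-\varphi'(u)=\int\cos(\omega(u-\frac12))\,\nu(d\omega)$ for a positive measure $\nu$ on $(0,\infty)$ of mass $2$. Integrating,
$$
\varphi(u)=\frac12-\int\frac{\sin(\omega(u-\frac12))}\omega\,\nu(d\omega). \tag{6}
$$
Define $\Phi$ using the functions $z\mapsto\varphi(\langle w,z\rangle/\rho)$, $w\in H$. Symmetrize over the independent blocks of $\widetilde S$, insert (6), and move the supremum inside the integral. Lemma 2 with $B=\omega/\rho$, followed by Jensen's inequality, gives
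$$
\mathbf E\,\Phi(\widetilde S)\le\frac4{\rho\sqrt\mu}\sqrt{\frac1{s^2}+\frac{e^{s^2}}A}.
$$
Take $s^2=\frac12\log(eA)$. Then $e^{s^2}/A=e^{1-s^2}\le1/s^2$, and so
$$
\mathbf E\,\Phi(\widetilde S)\le\frac8{\rho\sqrt{\mu\log(eA)}}. \tag{7}
$$
Lemma 1(b) proves the first statement.

For the second, use $\varphi_2(u)=\frac87\varphi(\frac14+\frac78u)$. This function is nonincreasing and tangent to $1-u$ at $0$. It is concave up to $2/7$, convex afterwards, and zero from $6/7$ on. Hence $1_{u\le0}\le\varphi_2(u)\le(1-u)_+$. The factors $8/7$ and $7/8$ cancel in the derivation of (7), and Lemma 1(b) applies with $M=8/7$. $\square$

This improves the order $1/(\rho\sqrt\mu)$ obtained from [13] whenever $a/\Lambda\to\infty$.

### 4.2 Lower Bounds

We now show that the improvement cannot be polynomial. The first step turns any parity code into a hard learning problem.

**Proposition 1.** *Assume (2) and $m\ge a/\rho^2$. If there is a $(q,\ell,k)$ parity code with $q$ odd and $32q^3\ell\le A$, then*
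$$
\mathcal E(m,a,\Lambda,\rho)\ge\frac{\sqrt{k\ell}}{544\,q^{5/2}A}\sqrt{\frac a{\rho^2m}} .
$$

*Proof.* We construct a family of processes indexed by messages, exhibit a good hypothesis for each, and apply Assouad's averaging argument.

*The processes.* Take the $N$ copies of Section 3.3, and add two further orthonormal directions $e_0,e_1$. For a type $b$, $i\in[\ell]$ and $0\le j<q$, let
$$
x_{bij}=\frac1{4q}\Big(\mathbf 1_{Q_{b,i}}-\frac{j+\frac12}{\sqrt{q\ell}}\,e_1\Big).
$$
For fixed $b$, the sets $Q_{b,i}$ are disjoint and have size $q$. If $v'$ denotes the part of a vector $v$ in $\mathbb R^{Nq\ell}$, then
$$
\sum_{i,j}\langle v,x_{bij}\rangle^2\le\frac2{16q^2}\big(q^2\|v'\|^2+q^2\langle v,e_1\rangle^2\big)\le\frac{\|v\|^2}8. \tag{8}
$$
Set $\epsilon=\frac1{2q}\sqrt{aNk/m}$. By (4) and $k\le q\ell$, we have $Nk\le1/\rho^2$, so $\epsilon\le1/2$.

Fix $\theta\in\{0,1\}^{Nk}$ and put $\vartheta_b=2\theta_b-1$. To generate a segment, draw a uniform type $b$ and a single sign $\tau$ with $\mathbf E[\tau\mid b]=\epsilon\vartheta_b$. Then list every point $x_{bij}$ of that type $\Lambda$ times, with label $\tau(-1)^j$. The length is $n=\Lambda q\ell\le a/2$. By (8), the points lie in the unit ball and the Gram norm is at most $\Lambda/8$.

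Apply Lemma 4 with $\pi=1/(3a)$. A test point belongs to a segment with probability $P=\pi n=q\ell/(3A)$, and in that case $(b,i,j)$ is uniform.

*A good hypothesis.* Let
$$
w^\theta=8q\rho\,\big(c^\theta+\sqrt{q\ell}\,e_1\big)+4\rho\sqrt A\,e_0 .
$$
By (2) and (4), $\|w^\theta\|^2\le128Nq^3\ell\rho^2+16\rho^2A\le1$. Writing $u=c^\theta(Q_{b,i})$, we have $\langle w^\theta,x_{bij}\rangle=\rho(2u-2j-1)$. This has absolute value at least $\rho$, and it is positive exactly when $j<u$. Since $q$ is odd, (3) gives
$$
\sum_{j=0}^{q-1}(-1)^j\operatorname{sgn}\langle w^\theta,x_{bij}\rangle=2\sum_{j<u}(-1)^j-1=\vartheta_b .
$$
Together with (5), this shows that
$$
R^\rho(w^\theta)=\frac P2\Big(1-\frac\epsilon q\Big). \tag{9}
$$

*An arbitrary algorithm.* Let $g_b\in[-1,1]$ be the average of $(-1)^j\operatorname{sgn}h_S(x_{bij})$ over $i$ and $j$. Since $1_{yh\le0}\ge(1-y\operatorname{sgn}h)/2$,
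$$
R(h_S)\ge\frac P2\Big(1-\frac\epsilon{Nk}\sum_b\vartheta_bg_b\Big). \tag{10}
$$
Reveal to the algorithm the start time, type and sign of every segment meeting the sample. Changing $\theta_b$ affects only the signs of the segments of type $b$, whose expected number is at most $2m/(3aNk)$. Each such sign contributes relative entropy $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$. By Pinsker's inequality, the two laws of the revealed data are within total variation distance
$$
\epsilon\sqrt{m/(aNk)}=1/(2q).
$$
For uniform $\theta$, it follows that $\mathbf E[\vartheta_bg_b]\le1/(2q)$. By (9) and (10), the expected excess error for some $\theta$ is at least
$$
\frac{P\epsilon}{4q}=\frac\ell{24qA}\sqrt{\frac{aNk}m}.
$$
The lower bound in (4) and $24\sqrt{512}<544$ finish the proof. $\square$

**Theorem 2** (Minimax rate). *There are absolute constants $c_0,A_0$ such that, if (2) holds, $A\ge A_0$ and $m\ge a/\rho^2$, then*
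$$
e^{-c_0\sqrt{\log A\,\log\log A}}\sqrt{\frac a{\rho^2m}}
\ \le\ \mathcal E(m,a,\Lambda,\rho)\ \le\
\frac{12}{\sqrt{\log(eA)}}\sqrt{\frac a{\rho^2m}} .
$$
*Moreover, for some process in $\mathcal P(a,\Lambda)$, the left-hand side is also a lower bound on both*
$$
\mathbf E\sup_{w\in H_S}\big(R(w)-\widehat R_S^\rho(w)\big)
\qquad\text{and}\qquad
3\,\mathbf E\sup_{w\in H}\big|L^{\rho/2}(w)-\widehat L_S^{\rho/2}(w)\big| .
$$

*Proof.* For the lower bound, let $s=\lceil\sqrt{\log_2A\,\log_2\log_2A}\,\rceil$ and $q=2^s-1$. Let $v$ be the largest integer with $32q^3(q+1)^v\le A$. For large $A$ we have $1\le v\le(\log_2A)/s$, and hence $v!\le v^v\le2^s\le2q$. The code of Lemma 3 satisfies
$$
\ell\ge\frac A{64q^4},\qquad k=\frac{q(q+1)\cdots(q+v-1)}{v!}\ge\frac\ell{4q}.
$$
The first factor in Proposition 1 is therefore at least $10^{-5}q^{-7}$, which has the stated form.

Next, let $w_S$ minimize $\widehat R_S^\rho$ over $H$. Projection onto the span of the sample preserves all training margins, so we may take $w_S\in H_S$. For every process,
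$$
\mathbf E\,R(w_S)-\inf_{w\in H}R^\rho(w)\le\mathbf E\sup_{w\in H_S}\big(R(w)-\widehat R^\rho_S(w)\big)\le\mathbf E\,\Phi(S), \tag{11}
$$
with $\Phi$ as in the proof of Theorem 1. When $\beta(a)=0$, the odd blocks are i.i.d., and so are the even blocks. Thus $\mathbf E\,\Phi(S)\le\mathbf E\,\Phi(\widetilde S)$, and (7) gives the upper bound.

Applying the proof of Proposition 1 to the algorithm $w_S$, and then (11), gives the first bound on uniform deviations. For the second, observe that
$$
1_{u\le0}\le2(1-u)_+-(1-2u)_+\le1_{u<1}.
$$
At $u=\langle w,z\rangle/\rho$, the two positive parts are the hinge losses at margin $\rho/2$ of $w/2$ and of $w$. Hence $R(w)-\widehat R_S^\rho(w)\le3\sup_H|L^{\rho/2}-\widehat L_S^{\rho/2}|$. $\square$

The short feature vectors in this construction are not essential. Take $\Lambda=1$, fix $\kappa\in(0,1)$, and replace $x_t$ by $\sqrt\kappa\,x_t\oplus\sqrt{1-\kappa\|x_t\|^2}\,\zeta_t$, with independent $\zeta_t$ uniform on a unit sphere. The new points have norm one. As the dimension of the sphere grows, all diagonal blocks of the sample's Gram matrix are within $2\kappa$ of the identity with probability tending to one. The proof of Proposition 1 gives the same excess error for the margin $\sqrt\kappa\rho$, once $g_b$ is also averaged over the test point's $\zeta$.

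### 4.3 Support Vector Machines

Theorem 2 limits every analysis based on uniform convergence over $H$. The SVM itself does much better. For $C>0$, let
$$
\widehat w=\operatorname*{argmin}_w\ \frac12\|w\|^2+C\sum_{t=1}^m(1-\langle w,z_t\rangle)_+ .
$$
Let $\bar L(w)=\mathbf E\min\{2,(1-\langle w,z\rangle)_+\}$. This is the hinge loss of the predictions clipped to $[-1,1]$, and it is at least $R(w)$.

**Theorem 3** (SVM bound). *Consider any stationary process and any $\Lambda,\rho>0$. Put $p=\Pr[\|\mathbf K_{I_1}\|>\Lambda]$ and $L^*=\inf_{w\in H}L^\rho(w)$.*

*(a) If $C=1/(4\rho\sqrt{\Lambda m})$, then*
$$
\mathbf E\,\bar L(\widehat w)\le L^*+5\sqrt{\frac\Lambda{\rho^2m}}+6\beta(a)+14p .
$$
*(b) If $C=1/(6\Lambda)$, then*
$$
\mathbf E\,R(\widehat w)\le7L^*+\frac{21\Lambda}{\rho^2m}+6\beta(a)+10p .
$$

*Proof.* Let $\xi_t=(1-\langle\widehat w,z_t\rangle)_+$ and $V=\sum_t\xi_t+\|\widehat w\|^2/(2C)$. Comparing $\widehat w$ with $0$, and with $w/\rho$ for $w\in H$, gives
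$$
V\le m,\qquad \frac{\mathbf EV}m\le L^*+\frac1{2C\rho^2m}. \tag{12}
$$
By the optimality conditions, $\widehat w=\sum_t\alpha_tz_t$ with $0\le\alpha_t\le C$ and $\alpha_t(1-\langle\widehat w,z_t\rangle)=C\xi_t$. Therefore $\sum_t\alpha_t=\|\widehat w\|^2+C\sum_t\xi_t\le2CV$.

Let $T_i$ be the union of $I_i$ and its neighboring blocks in the sample. Let $w_i$ be the solution with the terms in $T_i$ removed. The reduced objective is $1$-strongly convex and has the subgradient $\sum_{t\in T_i}\alpha_tz_t$ at $\widehat w$. Hence
$$
\|\widehat w-w_i\|\le\Big\|\sum_{t\in T_i}\alpha_tz_t\Big\| .
$$
Let $I'$ denote a fresh block, independent of $S$, and let $I$ be either $I_i$ or $I'$. Suppose that $I$ and the blocks of $T_i$ all have Gram norm at most $\Lambda$. This fails with probability at most $3p$ when $I=I_i$, and at most $4p$ when $I=I'$. When it holds, two applications of (1) give
$$
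\sum_{t\in I}\langle\widehat w-w_i,z_t\rangle^2\le D_i:=3\Lambda^2\sum_{t\in T_i}\alpha_t^2. \tag{13}
$$
Each time lies in at most three sets $T_i$, so we always have
$$
\sum_iD_i\le9\Lambda^2C\sum_t\alpha_t\le18\Lambda^2C^2V. \tag{14}
$$

For a loss $\chi$ with values in $[0,M]$, write $F(w,I)=\sum_{t\in I}\chi(\langle w,z_t\rangle)$. Then
$$
\mathbf EF(w_i,I')\le\mathbf EF(w_i,I_i)+3Ma\beta(a). \tag{15}
$$
Indeed, by Lemma 1(a), making $I_i$ and the parts of the sample on the two sides of $T_i$ mutually independent costs $2Ma\beta(a)$. Restoring the joint law of the two sides costs $Ma\beta(a)$.

For (a), take $\chi(u)=\min\{2,(1-u)_+\}$. When (13) holds, $|F(\widehat w,I)-F(w_i,I)|\le\sqrt{aD_i}$. Use this on $I'$, then (15), then this on $I_i$:
$$
a\,\mathbf E\bar L(\widehat w)\le\mathbf E\sum_{t\in I_i}\xi_t+2\,\mathbf E\sqrt{aD_i}+a\big(6\beta(a)+14p\big).
$$
By Cauchy–Schwarz, (14) and $V\le m$, we have $\sum_i\sqrt{aD_i}\le\sqrt{18}\,\Lambda Cm$. Summing over $i$ gives
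$$
\mathbf E\bar L(\widehat w)\le\mathbf EV/m+9\Lambda C+6\beta(a)+14p,
$$
and (12) proves (a).

For (b), take $\chi(u)=\min\{1,(1-u)_+\}^2$. It satisfies $1_{u\le0}\le\chi(u)\le(1-u)_+$ and $\chi(u)\le2\chi(u')+2(u-u')^2$. The same three steps give
$$
a\,\mathbf ER(\widehat w)\le4\,\mathbf E\sum_{t\in I_i}\xi_t+6\,\mathbf ED_i+a\big(6\beta(a)+10p\big).
$$
Now (14) reads $\sum_iD_i\le V/2$. Summing over $i$ and using (12) proves (b). $\square$

The regime $\Lambda\ll a$ arises in ordinary prediction from a sliding window. Let $\eta_t$ be independent uniform signs, let $x_t=d^{-1/2}(\eta_{t-d+1},\dots,\eta_t)$, and let $y_t$ be a fixed function of $x_t$ and $\eta_{t+1}$. Then $\beta(a)\ge1/2$ for $a<d$, so blocking gives the rate $\sqrt{d/(\rho^2m)}$.

Take $a=d+1$, for which $\beta(a)=0$. Up to the order of its rows, the data matrix of a block is a submatrix of $d^{-1/2}$ times a $2d\times2d$ circulant matrix of signs. Hoeffding's inequality, applied to the real and imaginary parts of the eigenvalues, gives $p\le8de^{-\Lambda/8}$. With $\Lambda=8\log(8dm)$, Theorem 3(a) gives the rate $\sqrt{\log(m)/(\rho^2m)}$ for $\rho\le1$, whatever the window length.

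### 4.4 Separable Data

For i.i.d. samples, all hypotheses that separate the sample with margin $\rho$ have error $O(1/(\rho^2m))$, up to logarithmic factors [3]. For separable processes in $\mathcal P(a,\Lambda)$, Theorem 3(b) gives the SVM expected error at most $21\Lambda/(\rho^2m)$. Other separators with margin $\rho$ can be much worse.

**Theorem 4** (A large margin does not suffice). *There are absolute constants $c_1,A_1>0$ such that for every $A\ge A_1$ there is $G\ge A^{c_1/\log\log A}$ with the following property. Assume (2) and $m\ge G^6\Lambda/\rho^2$. There is a process in $\mathcal P(a,\Lambda)$ with $\min_HL^\rho=0$ for which, with probability at least $1/2$, some $w\in H_S$ satisfies*
$$
\widehat L_S^\rho(w)=0\qquad\text{and}\qquad R(w)\ge\frac{G^4\Lambda}{\rho^2m}.
$$

*Proof.* Let $q$ be the largest integer of the form $2^s-1$ with $32q^3(q+1)^{128q}\le A$. Then $q=\Theta(\log A/\log\log A)$, and we set $G=2^q$. Let $v\ge128q$ be the largest integer with $32q^3(q+1)^v\le A$. The code of Lemma 3 has $\ell\ge A/(64q^4)$. For $q\ge7$, it has at least $128^{q-1}\ge G^6$ message bits. Keep $k=\lfloor G^6/q\rfloor$ of them, take the $N$ copies of Section 3.3, and add an orthogonal direction $e_0$.

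To generate a segment, draw a uniform type $b$ and list each point $x_{bi}=\mathbf 1_{Q_{b,i}}/(2\sqrt q)$, $i\in[\ell]$, $\Lambda$ times with label $+1$. The length is $n=\Lambda\ell\le a/2$, and the Gram norm is $\Lambda/4$. By (4),
$$
Nk\le\frac{qk}{4A\rho^2}\le\frac m{4a}.
$$
We can therefore apply Lemma 4 with $\pi=Nk/(8m)$.

For a binary word $c$ of length $Nq\ell$, let
$$
w(c)=4\rho\sqrt q\,\Big(c-\frac{\mathbf 1}{2q}\Big)+4\rho\sqrt A\,e_0 .
$$
Then $\|w(c)\|^2\le16Nq^2\ell\rho^2+16\rho^2A\le1$, and (5) applies. Moreover,
$$
\langle w(c),x_{bi}\rangle=\rho\,\big(2c(Q_{b,i})-1\big). \tag{16}
$$
The all-ones word thus has hinge loss zero.

By Markov's inequality, with probability at least $1/2$ at most $Nk/2$ segments meet the sample. Assume this event. The sample then contains at least $m/2$ fillers. Since $m/2\ge Nq\ell+1$, they almost surely span the space of the construction, and every $w(c)$ belongs to $H_S$.

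Set $\theta_b=1$ exactly for the types of the segments meeting the sample. Choose $\zeta$ uniformly among the vectors of even weight in $\{0,1\}^q$. Form $c$ from $c^\theta$ by complementing, in every copy, the rows marked by $\zeta$. This preserves (3). For an observed type, every $c(Q_{b,i})$ is odd, so (16) gives $\widehat L^\rho_S(w(c))=0$.

For an unobserved type, the restriction of $c^\theta$ to $Q_{b,i}$ has even weight. It equals $\zeta$ with probability $2^{1-q}$, and then $x_{bi}$ has margin $-\rho$. At least half of the types are unobserved. Hence, for some $\zeta$,
$$
R(w(c))\ge\frac{\pi n}G=\frac{Nk\Lambda\ell}{8mG}\ge\frac{G^5}{8192\,q^4}\cdot\frac\Lambda{\rho^2m}.
$$
For large $A$ we have $G\ge8192q^4$, which completes the proof. $\square$

The hypothesis of Theorem 4 has zero empirical hinge loss, so it minimizes the right-hand side of the margin bound of [13] over $H_S$. On dependent data, minimizing that bound can therefore be substantially worse than running the SVM.

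## 5 Conclusion

We showed that kernel classification on a mixing sequence has two effective sample sizes. The SVM attains $m/\Lambda$ for the hinge loss. For the margin error, the optimal value is $(m/a)A^{o(1)}$, even when the diagonal blocks of the Gram matrix are dominated by the identity.

We have not determined the factor $A^{o(1)}$. It lies between a constant multiple of $\log A$ and $\exp(O(\sqrt{\log A\log\log A}))$. By Proposition 1, an algorithm gaining more than every power of $\log A$ would rule out parity codes in which $q$ and $\ell/k$ are both polylogarithmic in $\ell$. We know of no such impossibility result, and the corresponding question for locally decodable codes is raised in [5].
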